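# A Short Proof of Consistency for a One-Dimensional Bayesian Algorithm with Variance Bounded Away from Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locatelli studied a global optimization algorithm based on a Wiener process whose parameter σ has an a priori distribution. He showed that it is consistent if this distribution is truncated to σ² ≥ ε > 0 and the objective function is Hölder continuous with exponent 1/2. We derive this theorem from a single chain of inequalities, in which the a posteriori mean of σ cancels and so never has to be estimated. The proof covers every continuous function on a compact interval, and every a priori distribution with finite mean concentrated on σ² ≥ ε. If the Hölder condition holds as well, the same inequality bounds the error after $n$ observations by $O(n^{-1/2})$.

**Key words:** Bayesian optimization, expected improvement, Wiener process, consistency.

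## 1. Introduction

Let $f$ be continuous on an interval $[a,b]$, and suppose that

$$f^*=\max_{x\in[a,b]}f(x)$$

has to be approximated from observations of $f$. An algorithm is *consistent* if, when it is never stopped, its best observed value tends to $f^*$. A classical method models $f$ by a Wiener process with parameter $\sigma$ (see [4]) and places each observation where the expected gain over the best value is largest (see [6]). For fixed $\sigma$ this method is consistent (see [2], [5], [8]).

Locatelli [5] gave $\sigma$ an a priori distribution, to be updated during the search, and found that consistency can then fail. His main convergence result, Theorem 3 of [5], restores it under two assumptions: the distribution is truncated to $\sigma^2\ge\epsilon>0$, and for some $L$

$$|f(x)-f(y)|\le L\sqrt{|x-y|}\qquad\text{for all }x,y\in[a,b].\tag{1}$$

Most of that proof is spent on controlling the growth of the a posteriori mean of $\sigma$.

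Later work treats more general Gaussian models. Vazquez and Bect [7] prove consistency for a fixed covariance. Bull [1] obtains convergence rates for fixed parameters and for suitable point estimates. Chen, Mak and Wu [3] use an inverse gamma distribution for $\sigma^2$ whose scale grows with the number of observations. These results concern functions in the reproducing kernel Hilbert space of the model or, in [7], also almost all sample paths. They do not contain Locatelli's theorem, and we know of no other proof of it.

Here we show that no control of the mean of $\sigma$ is needed, and consequently neither is (1). Section 2 describes the algorithm. Section 3 gives the proof, compares it with the earlier ones, and uses (1) to obtain a rate of convergence.

## 2. The Algorithm

For $n\ge2$ the notation is as follows:

- $x_1=a,\ x_2=b,\ x_3,\dots,x_n$ are the observed points, in the order of observation;
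- $f_n^*=\max_{i\le n}f(x_i)$ is the best observed value;
- $d_n(x)=\min_{i\le n}|x-x_i|$ is the distance from $x$ to the observed points;
- $h_n$ is the length of the longest subinterval into which these points divide $[a,b]$;
- $M=\sup f-\inf f$, taken over $[a,b]$;
- $Z$ is a standard normal variable and $t^+=\max\{t,0\}$, so that $E[Z^+]=1/\sqrt{2\pi}$.

Let $l<r$ be adjacent observed points and let $x\in[l,r]$. Given the observations and $\sigma$, the Wiener model assigns to the value at $x$ a normal distribution with mean $\mu_n(x)$ and standard deviation $\sigma v_n(x)$, where

$$\mu_n(x)=\frac{(r-x)f(l)+(x-l)f(r)}{r-l},\qquad v_n(x)=\sqrt{\frac{(x-l)(r-x)}{r-l}}.$$

Put $g_n(x)=f_n^*-\mu_n(x)$. Since $\mu_n(x)$ is an average of two observed values, and neither $x-l$ nor $r-x$ exceeds $r-l$, we have

$$0\le g_n(x)\le M,\qquad v_n(x)\le\sqrt{d_n(x)}.\tag{2}$$

The expected gain at $x$ for a given $\sigma$ is

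$$T_n(x;\sigma)=E\big[(\sigma v_n(x)Z-g_n(x))^+\big]=\sigma\,E\big[(v_n(x)Z-g_n(x)/\sigma)^+\big].\tag{3}$$

For $v,t\ge0$, the quantity $(vZ-t)^+$ vanishes unless $Z>0$. It is therefore nondecreasing in $v$, as well as nonincreasing in $t$.

Let $\pi_n$ be the distribution of $\sigma$ after $n$ observations. One iteration consists of two steps:

1. choose as $x_{n+1}$ any maximum point in $[a,b]$ of
$$\overline T_n(x)=\int T_n(x;\sigma)\,d\pi_n(\sigma);$$
2. observe $f(x_{n+1})$ and update $\pi_n$ to $\pi_{n+1}$.

The criterion $G_n$ of [5] is a positive multiple of $\overline T_n$, so it selects the same points. All we require of the distributions is that, for a fixed $\epsilon>0$ and every $n$,

$$\pi_n\big([\sqrt\epsilon,\infty)\big)=1,\qquad m_n:=\int\sigma\,d\pi_n(\sigma)<\infty.\tag{4}$$

The sequence $m_n$ may be unbounded. Under (4), $\overline T_n$ is continuous by dominated convergence, zero at the observed points and positive elsewhere. Thus $x_{n+1}$ exists and is a new point.

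The algorithm of [5, Theorem 3] satisfies (4). There $s_0/\sigma^2$, with $s_0>0$, is a priori a $\chi^2$ variable with two degrees of freedom, conditioned on $\sigma^2\ge\epsilon$. The density of $\sigma$ is then proportional to $\sigma^{-3}e^{-s_0/(2\sigma^2)}$ on $[\sqrt\epsilon,\infty)$, and its mean is finite. Up to normalization, each application of Bayes' formula multiplies the distribution by a likelihood $\sigma^{-1}e^{-u/(2\sigma^2)}$ with $u\ge0$. This factor is positive and bounded on $[\sqrt\epsilon,\infty)$, so (4) is preserved. The same holds for any other a priori distribution on $[\sqrt\epsilon,\infty)$ with finite mean.

## 3. Convergence of the Algorithm

### 3.1. Consistency

THEOREM 1. *If $f$ is bounded on $[a,b]$ and (4) holds, then $h_n\to0$. If $f$ is also continuous, then $f_n^*\to f^*$.*

*Proof.* For $\sigma\ge\sqrt\epsilon$ we have $0\le g_n/\sigma\le g_n/\sqrt\epsilon$. Insert these bounds in (3) and integrate with respect to $\pi_n$. By the choice of $x_{n+1}$, every $x\in[a,b]$ satisfies

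$$m_n\,E\big[(v_n(x)Z-g_n(x)/\sqrt\epsilon)^+\big]\ \le\ \overline T_n(x)\ \le\ \overline T_n(x_{n+1})\ \le\ m_n\,v_n(x_{n+1})\,E[Z^+].$$

Dividing by $m_n$ and using (2), we get

$$E\big[(v_n(x)Z-g_n(x)/\sqrt\epsilon)^+\big]\ \le\ \sqrt{\frac{d_n(x_{n+1})}{2\pi}}.\tag{5}$$

Suppose that the nonincreasing sequence $h_n$ has a limit $h>0$. For each $n$, take as $x$ the midpoint of a longest subinterval. Then $v_n(x)\ge\sqrt h/2$ and $g_n(x)\le M$, so the left side of (5) is at least

$$\eta=E\big[(\tfrac12\sqrt h\,Z-M/\sqrt\epsilon)^+\big].$$

This number does not depend on $n$, and it is positive because $Z$ is unbounded above. Hence every new point lies at distance at least $2\pi\eta^2$ from all the earlier ones. No infinite sequence in $[a,b]$ has this property, so $h_n\to0$.

Finally, a maximum point of a continuous $f$ is within $h_n$ of one of $x_1,\dots,x_n$, and therefore $f_n^*\to f^*$. □

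This proves Theorem 3 of [5], for all $s_0>0$ and $\epsilon>0$, and without hypothesis (1).

### 3.2. Comparison with earlier proofs

The outline of the argument is that of [5] and [7]: the gain stays large in an unexplored interval and is small near observed points. The upper bound on the gain appears in the proof of Lemma 1 of [5]. Lemma 2 of the same paper compares two gains for each $\sigma$ before averaging, in order to locate the maximum within a subinterval. The scaling (3) is also familiar; see [9] for the homogeneity of the one-step algorithm.

The difference lies in the lower bound, where we keep the factor $\sigma$. In [5, Appendix B] the gain in an unexplored interval is bounded below by a constant, so the factor $m_n$ in the upper bound remains and must be estimated. This requires:

- the explicit a posteriori distribution, and a formula for $m_n$ in terms of incomplete gamma integrals;
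- an asymptotic comparison of two such integrals (Lemma 4 of [5]);
- a bound on the sum of the squared standardized prediction errors, which is where (1) enters (Lemma 3 of [5]);
- a counting argument in which the separation between points shrinks with $n$.

Once $m_n$ cancels, the first three steps disappear and the separation is constant.

The cancellation also avoids a difficulty in the fourth step. The first three give $m_n=O(\sqrt n)$, and so bound the gain at distance $d$ from an observed point by $O(\sqrt{nd})$. This yields a separation of order $1/n$, whereas the count in [5] uses $1/\sqrt n$. A separation of order $1/n$ is no contradiction, since repeated bisection of a longest subinterval achieves it. The printed argument therefore appears to need a sharper estimate of $m_n$.

### 3.3. A rate under the Hölder condition

Although (1) is not needed for consistency, it turns (5) into an error bound. Write $\Psi(t)=E[(Z-t)^+]$, which is positive for every $t$.

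THEOREM 2. *If (1) and (4) hold, then for every $n\ge3$*

$$f^*-f_n^*\ \le\ \frac{L}{\Psi\big(L\sqrt{2/\epsilon}\big)}\sqrt{\frac{b-a}{\pi(n-1)}}.$$

*Proof.* See the Appendix.

## 4. Conclusion

When $\sigma$ is bounded away from zero and has finite mean, that mean is a common factor of the upper and lower bounds on the expected gain. The choice of the next point is unaffected by a common factor, so consistency for continuous functions follows just as it does for a fixed parameter. The form of the distribution and the way it is updated play no further part. The lower bound on $\sigma$ cannot simply be omitted, in view of the counterexample in [5, Section 3.2].

## Appendix. Proof of Theorem 2

We follow the idea, used by Bull [1] in the Hilbert space setting, of bounding the prediction error at a maximum point by a multiple of the predictive standard deviation.

Let $f(x^*)=f^*$ and fix $k\ge2$. Let $[l,r]$ be a subinterval containing $x^*$ after $k$ observations, and put $p=x^*-l$, $q=r-x^*$ and $v=v_k(x^*)$. By (1),

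$$f^*-\mu_k(x^*)\ \le\ L\,\frac{q\sqrt p+p\sqrt q}{p+q}\ =\ Lv\,\frac{\sqrt p+\sqrt q}{\sqrt{p+q}}\ \le\ \sqrt2\,Lv.$$

The left side is the sum of the nonnegative numbers $g_k(x^*)$ and $f^*-f_k^*$, so each of them is at most $\sqrt2Lv$. Using the bound on $g_k(x^*)$ in (5), with $x=x^*$, we obtain

$$v\,\Psi\big(L\sqrt{2/\epsilon}\big)\le\sqrt{\frac{d_k(x_{k+1})}{2\pi}}.$$

The bound on $f^*-f_k^*$ then gives

$$f^*-f_k^*\ \le\ \frac{L}{\Psi\big(L\sqrt{2/\epsilon}\big)}\sqrt{\frac{d_k(x_{k+1})}{\pi}}.\tag{6}$$

After $n\ge3$ observations, some subinterval has length at most $(b-a)/(n-1)$. Of its two endpoints, the one observed later is $x_{k+1}$ for some $2\le k\le n-1$. For this $k$ we have $d_k(x_{k+1})\le(b-a)/(n-1)$ and $f_n^*\ge f_k^*$, so (6) proves the theorem. □
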